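# Near-Optimal Risk Limiting Dispatch on DC Networks Is Local When Features Are Weakly Dependent

Claude

*Autonomous unpublished manuscript*

Abstract— **A dispatch rule for a network with $N$ buses is a function of the features observed at all $N$ buses. Guarantees for learning such a rule usually compare it with the best member of a restricted class and leave the gap to the true optimum open. We bound this gap. Suppose that demands, generator capacities and ratios of real-time prices are bounded, and that each demand is determined by system-wide features, the features of its own bus, and noise. Suppose also that the bus features are independent or weakly dependent given the system-wide ones. Then a cost within $\epsilon$ per bus of the optimum over all rules is attainable when each generator sees only the system-wide features and the buses within $\mathrm{poly}(1/\epsilon)$ hops. The radius does not depend on the size, topology, reactances or line ratings of the DC network, and forecast errors may be arbitrarily correlated. For bounded degree, independent features and Lipschitz demands, a convex program learns such a rule from a number of samples independent of $N$. For planar networks with independent buses, the worst-case loss per bus at radius $R$ is $\Theta(R^{-1/2})$.**

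## I. Introduction

System operators schedule generation before renewable output is known, using forecasts and other features collected throughout the grid. Qin, Poolla and Varaiya [1] proposed to learn the map from features to dispatch directly, by minimizing the empirical cost of *risk limiting dispatch* (RLD) over a hypothesis class. The learned rule falls short of the best possible rule for two reasons:

- a *generalization error*, because the sample is finite, and
- an *approximation error*, because the class need not contain a good rule.

The analysis in [1] bounds the first error, for one bus and for networks with a uniform reserve. It leaves two problems open: to treat the full network problem, and to compare with the optimum over all rules.

Together, these problems appear to meet a curse of dimensionality. With $p$ features per bus, the optimal output of one generator is a function of $Np$ variables. Kirchhoff's laws carry the effect of an injection across the whole network, in a way that changes whenever a line becomes congested. A class rich enough for a general function of this kind needs a sample exponential in $Np$.

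In this paper, we show that this curse does not occur when the bus features are weakly dependent. On every DC network, nearly all the economic value of the features to a generator lies within a bounded number of hops. The bound involves no condition number, although the power flow equations can be arbitrarily ill-conditioned. The reason is that ill-conditioning and long-range effects are confined to a small fraction of the directions in injection space, and weakly dependent features cannot concentrate their variation in so few directions.

### A. Contribution and paper organization

Section II defines local dispatch rules, and Section III gives a convex program for learning them. Section IV contains the main result: under the assumptions of Section II, a radius polynomial in $1/\epsilon$ gives approximation error $\epsilon$ per bus on every network (Theorem 1). For bounded degree, independent features and Lipschitz demands, we deduce a guarantee against the unrestricted optimum with a sample size independent of $N$ (Theorem 2). Section V finds the exact order of the worst-case approximation error for planar networks with independent buses. Proofs are in the appendices.

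### B. Literature

RLD was introduced in [2] and studied on networks, with known demand distributions, in [3]. Feature-based rules for one location are analyzed in [1], [4]. Vector contraction [5] extends generalization bounds to vector decisions but does not address approximation error. Local and graph neural network policies for optimal power flow perform well in experiments [6], [7]. Ravi [8] studies how the depth needed to reproduce line flows depends on topology and line weights. Our criterion is the expected total cost.

The closest results concern decay of sensitivity. Shin, Anitescu and Zavala [9] prove exponential decay for graph-structured programs, under regularity conditions and at a rate set by singular values of the problem. Rebeschini and Tatikonda [10] prove decay for minimum cost flow, at a rate set by a spectral gap. Neither rate is uniform over networks. Near-optimal local decisions are also known for random decision networks with correlation decay [11] and for packing and covering programs [12]. Schild, Rao and Srivastava [13] prove an $O(\log^2N)$ localization bound for electrical flows without line limits. We know of no earlier bound on the information radius of dispatch that is independent of both the size and the line parameters of the network.

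We borrow several ideas. Stopping random walks at randomly chosen terminals comes from dynamic graph algorithms [14]. The representation of currents by loop-erased walks is classical [15], as is the polynomial approximation of inverses of banded matrices [16]. The statistical step uses the stability of regularized loss minimization [17]. Section V uses a volume argument similar to that of [18] and the graph decomposition of [19].

## II. Formulation

### A. Notations

The number of hops between buses $i$ and $j$ is $\operatorname{dist}(i,j)$, and $\mathcal N_R(i)=\{j:\operatorname{dist}(i,j)\le R\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. A matrix whose entries or blocks are indexed by buses is *$r$-local* if block $(i,j)$ vanishes whenever $\operatorname{dist}(i,j)>r$. The product of an $r$-local and an $r'$-local matrix is $(r+r')$-local. The letter $C$ denotes absolute constants.

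### B. Network risk limiting dispatch

The network is a connected simple graph on $N$ buses. Line $ij$ has susceptance $b_{ij}>0$ and finite rating $\bar f_{ij}>0$. With $B$ the Laplacian weighted by the susceptances, the feasible injections are

$$\mathcal P=\{B\theta:\ b_{ij}|\theta_i-\theta_j|\le \bar f_{ij}\text{ for every line }ij\}.$$

As in [1], the cost of day-ahead dispatch $u$ under net demand $d$ is

$$c(u,d)=\alpha^\top u+Q(d-u),\qquad Q(y)=\min_{P\in\mathcal P}\ \beta^\top(y+P)_+ , \tag{1}$$

where $\alpha$ and $\beta$ are the day-ahead and real-time prices. We include generator capacities, so that $u\in\mathcal U=\prod_i[0,\bar u_i]$. A bus without a generator has $\bar u_i=0$.

### C. Data-driven risk limiting dispatch with local rules

Before dispatch, the operator observes $X=(X_0,X_1,\dots,X_N)$. Here $X_i\in\mathbb R^p$ holds the features of bus $i$, and $X_0$ holds system-wide features such as the season or large-scale weather. A *rule* is a measurable map $h$ from features to $\mathcal U$. Its cost and the unrestricted optimum are

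$$L(h)=\mathbb E\,c(h(X),D),\qquad L^\star=\inf_h L(h).$$

*Definition 1 (Local rule):* A rule is $R$-local if each $h_i$ depends only on $X_0$ and on the $X_j$ with $j\in\mathcal N_R(i)$.

This restricts the information used at dispatch time. The rule may be designed with knowledge of the whole network, and real-time balancing remains centralized.

We use the following assumptions.

**A1** For all $i$, $\bar u_i\le1$, $|D_i|\le1$, $0\le\alpha_i\le1$ and $1/\rho\le\beta_i\le1$.

**A2** $D_i=F_i(X_0,X_i,\omega)$, where $F_i$ is measurable with values in $[-1,1]$ and the noise $\omega$ is independent of $X$.

**A3** One of the following holds.

- (a) $X_1,\dots,X_N$ are independent given $X_0$. In this case put $\sigma=1$.
- (b) Each $F_i$ is continuously differentiable in $x_i$, with gradient norm at most 1. For some $\sigma\ge1$, every set $S$ of buses, and every bounded $\varphi$ with a bounded continuous gradient in $(x_1,\dots,x_N)$,
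$$\mathbb E\operatorname{Var}\big(\varphi(X)\mid X_0,X_S\big)\le\sigma^2\sum_{j\notin S}\mathbb E\|\nabla_{x_j}\varphi(X)\|^2. \tag{2}$$

Assumption A1 fixes the units. It makes $c$ 1-Lipschitz in the $\ell_1$ norm in each of $u$ and $d$. In A2, all buses share the same $\omega$, whose law is arbitrary. Forecast errors may therefore have any dependence across buses.

Case (a) of A3 needs no smoothness and allows discrete features. Case (b) allows correlated features. By the Gaussian Poincaré inequality, (2) holds if, given $X_0$, the bus features are Gaussian with covariance at most $\sigma^2I$. Dominant principal components of a Gaussian weather field can be placed in $X_0$, and then only the remaining eigenvalues matter.

## III. Learning algorithm

We are given i.i.d. records $(X^t,D^t)$, $t=1,\dots,n$. The learning guarantee, and no other result, uses one more assumption.

**A4** Every bus has at most $\Delta\ge2$ neighbors. The features $X_0,\dots,X_N$ are independent and lie in $[0,1]^p$. Each $F_i(\cdot,\cdot,\omega)$ is $\Lambda$-Lipschitz in the sup norm, with $\Lambda\ge1$.

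The algorithm is a penalized version of ERM-L2 from [1], applied to local transformations of the features. For a target accuracy $\epsilon$, set

$$\eta=\epsilon/25,\quad q=\lceil\Lambda/\eta\rceil,\quad m=\lceil12\eta^{-7}\rceil,\quad M=\Delta^{(R+1)m}q^{p(m+1)},\quad \lambda=\frac{\eta}{4^mM},$$

where $R=R(\eta)$ is the radius in Lemma 3 below.

*1) Local dictionary:* Round each feature coordinate to a uniform grid of $q$ levels. The vector $\phi_i(x)$ has one entry for each set $T\subset\mathcal N_R(i)$ with $|T|\le m$ and each grid value of $(x_0,x_T)$. That entry indicates whether the rounded features take this value. Thus $\phi_i$ has at most $M$ entries.

*2) Training:* Put $v_w(x)=(w_i^\top\phi_i(x))_{i=1}^N$. Let $[v]_{\mathcal U}$ be $v$ clipped to $\mathcal U$, and define $\bar c(v,d)=c(v,d)+\|v-[v]_{\mathcal U}\|_1$. Solve the convex program

$$\widehat w=\operatorname*{argmin}_w\ \frac1n\sum_{t=1}^n\bar c\big(v_w(X^t),D^t\big)+\lambda\|w\|^2. \tag{3}$$

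*3) Dispatch:* Use the $R$-local rule $\widehat h(x)=[v_{\widehat w}(x)]_{\mathcal U}$.

## IV. Performance

### A. Preliminaries

The approximation error of local rules is

$$\mathcal A(R)=\inf\{L(h):h\text{ is }R\text{-local}\}-L^\star .$$

Under A1, two dispatches can differ in cost by up to $N$. We therefore measure accuracy per bus and seek bounds of the form $\epsilon N$.

### B. Main results

**Theorem 1 (Locality):** *There is an absolute constant $C$ such that, for every network, every distribution satisfying A1–A3 and every $\epsilon\in(0,1/2]$,*

$$\mathcal A(R)\le\epsilon N\qquad\text{whenever}\qquad R\ge(\rho\sigma/\epsilon)^C .$$

The radius does not depend on $N$, $p$, the graph, the susceptances or the ratings. Any number of lines may be congested, and the congested set may change with the features and the noise.

Taking $X_i=D_i$ gives a statement about DC optimal power flow.

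**Corollary 1:** *Assume A1, and let the demands be independent and known at dispatch time. There is a rule in which each generator reads only the demands within $(\rho/\epsilon)^C$ hops, and whose expected cost is at most $\mathbb E\min_{u\in\mathcal U}c(u,D)+\epsilon N$.*

The next result is a probably approximately correct (PAC) guarantee for the full network problem, with the benchmark asked for in [1].

**Theorem 2 (PAC against all rules):** *Assume A1, A2 and A4. Let $\epsilon\in(0,1/2]$ and $\delta\in(0,1)$. If*

$$n\ge\exp\Big\{(\rho/\epsilon)^C\big(\log\Delta+p\log(2\Lambda)\big)\Big\}\log(e/\delta),$$

*then the rule of Section III satisfies $L(\widehat h)\le L^\star+\epsilon N$ with probability at least $1-\delta$.*

The exponent $C$ given by our proof is a few hundred, and we have not optimized it. The content of Theorems 1 and 2 is their uniformity over networks; they do not give practical parameter choices. Table I also lists the sharp planar bounds of Section V.

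TABLE I. Worst-case approximation error per bus

| Networks | Distributions | $\mathcal A(R)/N$ |
|---|---|---|
| All | A1–A3 | $O(\rho\sigma R^{-1/C})$ |
| Planar | A1, independent buses | $\Theta(R^{-1/2})$ |
| Paths | A1 and A2 only | $\Theta(1)$ |

### C. Decay of sensitivity

While a line stays congested, the angles at its ends move together. Congested lines thus tie the buses into connected groups, and the injections can move only within

$$V=\{B\theta:\ \theta\text{ is constant on each group}\}. \tag{4}$$

The key fact is that the projection onto every such space is nearly local.

**Lemma 1:** *Partition the buses into connected groups, and define $V$ by (4). Let $\kappa\in(0,1/2]$ and $w\in(0,1]$. Let $W$ be diagonal with $0<W_{ii}\le1$, and with $W_{ii}\ge w$ for all but at most $\kappa N$ buses. Let $\Pi$ be the orthogonal projection onto $W^{1/2}V$. Then there is a symmetric $(w\kappa)^{-C}$-local matrix $\Pi'$ with*

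$$0\preceq\Pi'\preceq I,\qquad\|\Pi-\Pi'\|_F\le20\sqrt{\kappa N}.$$

After smoothing, these projections describe the Hessian of the real-time cost. Fix $\eta\in(0,1/2]$. Let $\mathcal M_r$ be the compact convex set of symmetric $r$-local matrices $H$ with $0\preceq H\preceq\eta^{-1}I$.

**Lemma 2:** *Under A1, there is a smooth convex $\widetilde Q$ with $|\widetilde Q-Q|\le2\eta N$ and $\nabla^2\widetilde Q\preceq\eta^{-1}I$, and an integer $r\le(\rho/\eta)^C$, with the following property. For every $y\in[-2,2]^N$, the Frobenius distance from $\nabla^2\widetilde Q(y)$ to $\mathcal M_r$ is at most $\eta^5\sqrt N$.*

Since $\mathcal M_r$ is convex, this property survives averaging over the noise. This is why the law of $\omega$ can be arbitrary.

To pass to the day-ahead decision, introduce the barrier

$$\chi_i(t)=\eta\big[t\log(t/\bar u_i)+(\bar u_i-t)\log(1-t/\bar u_i)\big],$$

with $\chi_i=0$ when $\bar u_i=0$. It takes values in $[-\eta,0]$, and $\chi_i''\ge\eta$ on $(0,\bar u_i)$.

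**Lemma 3:** *Assume A1. Let $d_j(z_j,\omega)\in[-1,1]$ be continuously differentiable in a parameter $z_j$, with gradient norm at most 2. Then*

$$u(z)=\operatorname*{argmin}_{u\in\mathcal U}\ \alpha^\top u+\sum_i\chi_i(u_i)+\mathbb E_\omega\widetilde Q\big(d(z,\omega)-u\big) \tag{5}$$

*is continuously differentiable and minimizes $\mathbb E_\omega c(u,d(z,\omega))$ over $\mathcal U$ to within $5\eta N$. For an integer $R=R(\eta)\le(\rho/\eta)^C$ depending only on $\rho$ and $\eta$, and for every $z$,*

$$\sum_{i,j}\|\nabla_{z_j}u_i\|^2\le4\eta^{-4}N,\qquad\sum_{\operatorname{dist}(i,j)>R}\|\nabla_{z_j}u_i\|^2\le25\eta^4N. \tag{6}$$

Theorem 1 follows by averaging each $u_i$ over the features outside $\mathcal N_R(i)$.

## V. Optimal radius for planar networks

We say that the buses are *independent* if the pairs $(X_i,D_i)$ are independent given $X_0$. In this case a different argument gives the exact order of the error on planar networks.

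**Theorem 3:** *Assume A1 and independent buses. Suppose that deleting $k$ lines divides the network into areas. Then there is a rule in which each generator uses only $X_0$ and the features of its own area, with*

$$L(h)\le L^\star+9\sqrt{kN}.$$

*Consequently, $\mathcal A(R)\le CN/\sqrt R$ on every planar network, for all $R\ge1$.*

The proof freezes the angles at the ends of the tie lines. The next lemma bounds the cost of doing so without any Lipschitz constant in those angles.

**Lemma 4:** *Let $Z\subset\mathbb R^m$ be compact and convex, and let $\xi$ have $N$ independent coordinates. Let $f(z,\xi)$ be bounded, and continuous and convex in $z$. Suppose that changing one coordinate of $\xi$ changes $f$ by at most 2. Then*

$$\min_z\mathbb Ef(z,\xi)\le\mathbb E\min_zf(z,\xi)+3\sqrt{mN}.$$

The following examples show that the planar rate is optimal, that the radius in Theorem 1 must be at least of order $\epsilon^{-2}$, and that A3 cannot be dropped.

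**Proposition 1:** *For every integer $R\ge1$, there are arbitrarily long path networks satisfying A1 and A2*

1. *with independent buses and $\mathcal A(R)\ge N/(20\sqrt R)$;*
2. *with dependent features and $\mathcal A(R)\ge N/12$.*

## VI. Concluding remarks

Under weak dependence of the features, local rules are nearly optimal for RLD on every DC network. Under A4, they can be learned to within $\epsilon$ per bus of the unrestricted optimum from a sample whose size does not grow with the network.

These guarantees concern the expected total cost. They do not bound the error at each individual bus, and they do not cover AC power flow or commitment decisions. We do not know whether the rate $R^{-1/2}$ holds on all networks, or whether the sample size in Theorem 2 can be made polynomial in $1/\epsilon$.

## References

[1] J. Qin, K. Poolla, and P. Varaiya, "Direct data-driven methods for risk limiting dispatch," in *IEEE Conf. Decision and Control*, 2018.

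[2] P. Varaiya, F. Wu, and J. Bialek, "Smart operation of smart grid: Risk-limiting dispatch," *Proc. IEEE*, vol. 99, 2011.

[3] B. Zhang, R. Rajagopal, and D. Tse, "Network risk limiting dispatch: Optimal control and price of uncertainty," *IEEE Trans. Automatic Control*, vol. 59, 2014.

[4] G.-Y. Ban and C. Rudin, "The big data newsvendor: Practical insights from machine learning," *Operations Research*, vol. 67, 2019.

[5] A. Maurer, "A vector-contraction inequality for Rademacher complexities," in *Algorithmic Learning Theory*, 2016.

[6] R. Dobbe, O. Sondermeijer, D. Fridovich-Keil, D. Arnold, D. Callaway, and C. Tomlin, "Towards distributed energy services: Decentralizing optimal power flow with machine learning," arXiv:1806.06790.

[7] D. Owerko, F. Gama, and A. Ribeiro, "Optimal power flow using graph neural networks," in *ICASSP*, 2020.

[8] N. Ravi, "What sets the depth of a graph neural network on a power grid: topology, line weights and their arrangement," arXiv:2612.00581, 2026.

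[9] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM J. Optimization*, vol. 32, 2022.

[10] P. Rebeschini and S. Tatikonda, "Locality in network optimization," *IEEE Trans. Control of Network Systems*, vol. 6, 2019.

[11] D. Gamarnik, D. Goldberg, and T. Weber, "Correlation decay in random decision networks," *Mathematics of Operations Research*, vol. 39, 2014.

[12] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "The price of being near-sighted," in *SODA*, 2006.

[13] A. Schild, S. Rao, and N. Srivastava, "Localization of electrical flows," in *SODA*, 2018.

[14] D. Durfee, Y. Gao, G. Goranci, and R. Peng, "Fully dynamic spectral vertex sparsifiers and applications," in *STOC*, 2019.

[15] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.

[16] S. Demko, W. Moss, and P. Smith, "Decay rates for inverses of band matrices," *Mathematics of Computation*, vol. 43, 1984.

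[17] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*. Cambridge University Press, 2014.

[18] A. Blum and A. Kalai, "Universal portfolios with and without transaction costs," *Machine Learning*, vol. 35, 1999.

[19] P. Klein, S. Plotkin, and S. Rao, "Excluded minors, network decomposition, and multicommodity flow," in *STOC*, 1993.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

## Appendix I: Proof of Lemma 1

If $N\le1/\kappa$, then $\Pi$ is itself $\kappa^{-1}$-local. Assume $N>1/\kappa$, and set

$$\nu=w\kappa^2,\qquad\tau=\nu\kappa^3,\qquad\ell_0=\lceil1/(\tau\kappa^3)\rceil .$$

Write $|A|$ for the sum of the absolute values of the entries of a matrix $A$.

*1) Grounding.* Contract each group to one node, keeping parallel lines. Call the following groups *grounded*: those with more than $1/\kappa$ buses, those containing a bus with $W_{ii}<w$, and one arbitrary group. Also ground each remaining group independently with probability $\kappa$. The expected number of grounded groups is at most $4\kappa N$. The other groups are *free*.

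For a free group $\gamma$, let $\theta^\gamma$ be the potential in the contracted network when a unit current enters at $\gamma$ and all grounded groups are held at zero. View $\theta^\gamma$ as a function on buses. Let $T$ have columns $B\theta^\gamma\in V$, and put $A=W^{1/2}T$.

For any vector $s$, the entries of $Ts$ in a free group $\gamma$ sum to $s_\gamma$. A free group has at most $1/\kappa$ buses, all with $W_{ii}\ge w$. The Cauchy–Schwarz inequality therefore gives

$$A^\top A\succeq w\kappa I. \tag{7}$$

In particular, the range of $A$ is a subspace of $W^{1/2}V$ whose codimension is at most the number of grounded groups.

*2) Currents follow short paths.* Consider the random walk on the contracted network that picks lines with probabilities proportional to their susceptances. Start it at $\gamma$, stop it at the first grounded group, and erase its loops. By the theorems of Kirchhoff and Wilson [15, Ch. 4], the unit current from $\gamma$ to ground is the expected unit flow along the resulting path. Lines inside a group carry no current. Hence

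$$B\theta^\gamma=\mathbb E_{\rm walk}\sum_{(i\to j)\in\text{path}}(e_i-e_j), \tag{8}$$

where $i$ and $j$ are the original end buses of each line traversed.

Let $\ell_\gamma$ be the number of lines on the path, with $\ell_\gamma=0$ if $\gamma$ is grounded. The unstopped walk can be sampled independently of the grounding. If $\ell_\gamma\ge t$, the first $t$ distinct groups it visits are all free. Over both the walk and the grounding, we thus have

$$\mathbb P(\ell_\gamma\ge t)\le(1-\kappa)^t,\qquad\mathbb E\ell_\gamma\le1/\kappa,\qquad\mathbb E\ell_\gamma^2\le2/\kappa^2 .$$

These bounds hold for all susceptances.

Define $A_1$ like $A$, but keep in (8) only the paths with $\ell_\gamma\le\ell_0$. Groups are connected, so column $\gamma$ of $A_1$ is supported within $\ell_0/\kappa$ hops of any bus of $\gamma$. Moreover,

$$\mathbb E|A_1|\le2N/\kappa,\qquad\mathbb E|A-A_1|\le\sum_\gamma\frac{2\,\mathbb E\ell_\gamma^2}{\ell_0}\le4\tau\kappa N .$$

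By Markov's inequality, we can fix a grounding with at most $16\kappa N$ grounded groups, $|A_1|\le8N/\kappa$, and $|A-A_1|\le16\tau\kappa N$.

*3) Trimming.* Obtain $A'$ from $A_1$ by zeroing every row and column whose absolute sum exceeds $\kappa^{-2}$. At most $8\kappa N$ rows and $8\kappa N$ columns are affected. Obtain $E$ from $A-A_1$ in the same way with threshold $\tau$, which affects at most $16\kappa N$ of each.

The spectral norm is at most the geometric mean of the largest absolute row and column sums. Therefore

$$\|A'\|\le\kappa^{-2},\qquad\|E\|\le\tau,\qquad\operatorname{rank}(A-A'-E)\le48\kappa N .$$

The matrix $A'A'^\top$ is $(2\ell_0/\kappa)$-local.

*4) Approximating the projection.* For a matrix $Y$, let $f(Y)=I-\nu(\nu I+YY^\top)^{-1}$, so that $0\preceq f(Y)\preceq I$. Let $\Pi_A$ be the projection onto the range of $A$. We make four comparisons.

- The matrix $\Pi-\Pi_A$ is a projection of rank at most $16\kappa N$.
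- By (7), $\|\Pi_A-f(A)\|\le\nu/(w\kappa)=\kappa$.
- The matrix $f(A)-f(A'+E)$ has norm at most 1. By the resolvent identity, its rank is at most $96\kappa N$.
- By the same identity, $\|f(A'+E)-f(A')\|\le\nu^{-1}(2\tau\kappa^{-2}+\tau^2)\le3\kappa$.

Finally, put $a=\nu+\kappa^{-4}$ and $K=I-(\nu I+A'A'^\top)/a$. Then $0\preceq K\preceq(1-\nu/a)I$ and

$$f(A')=I-\frac\nu a\sum_{j\ge0}K^j .$$

Define $\Pi'$ by keeping the first $t=\lceil a/(\nu\kappa)\rceil$ terms of the sum. Then $0\preceq\Pi'\preceq I$ and $\|\Pi'-f(A')\|\le(1-\nu/a)^t\le\kappa$. Also, $\Pi'$ is local with radius $2t\ell_0/\kappa\le(w\kappa)^{-C}$. Adding the five errors gives

$$\|\Pi-\Pi'\|_F\le(4+\sqrt{96})\sqrt{\kappa N}+5\kappa\sqrt N\le20\sqrt{\kappa N}.\qquad\blacksquare$$

## Appendix II: Proof of Lemma 2

Let $\psi(t)=(t+\sqrt{t^2+\eta^2})/2$. Then

$$0\le\psi(t)-t_+\le\frac\eta2,\qquad\psi''(t)=\frac{\eta^2}{2(t^2+\eta^2)^{3/2}}\le\frac1{2\eta}.$$

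Put $\Psi(g)=\sum_i\beta_i\psi(g_i)$ and $Q_\eta(y)=\min_{P\in\mathcal P}\Psi(y+P)$. The minimizer $P(y)$ is unique and continuous in $y$. Write $g=y+P(y)$ and $W=\eta\nabla^2\Psi(g)$. As an infimal convolution with $\Psi$, the function $Q_\eta$ is convex and has the $\eta^{-1}$-Lipschitz gradient $\nabla\Psi(g)$.

*1) Most weights are not small.* Let $y\in[-3,3]^N$. Since $0\in\mathcal P$,

$$\|g_+\|_1/\rho\le\Psi(g)\le\Psi(y)\le4N.$$

Since $\mathbf 1^\top g=\mathbf 1^\top y$, we get $\|g\|_1=2\|g_+\|_1-\mathbf 1^\top y\le11\rho N$. Set $\kappa=\eta^{12}/400$. All but at most $\kappa N$ buses have $|g_i|\le11\rho/\kappa$, and for those buses

$$W_{ii}\ge w:=\frac{\eta^3}{2\rho\,(12\rho/\kappa)^3}.$$

*2) The Hessian.* Consider a face $\mathcal F$ of $\mathcal P$, possibly $\mathcal P$ itself. Its direction space has the form (4). The groups are the connected components formed by the lines that are at their limits throughout $\mathcal F$.

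Let $Q_{\mathcal F}(y)$ be the minimum of $\Psi(y+P)$ over the affine hull of $\mathcal F$. It is attained because $\Psi$ is coercive on each hyperplane $\mathbf 1^\top g=\text{const}$. By the implicit function theorem, $Q_{\mathcal F}$ is smooth.

Where $P(y)$ lies in the relative interior of $\mathcal F$, it also minimizes over the affine hull. On this set of $y$, we have $\nabla Q_\eta=\nabla Q_{\mathcal F}$. Differentiating the optimality condition for $Q_{\mathcal F}$ gives there

$$\nabla^2Q_{\mathcal F}(y)=\eta^{-1}W^{1/2}(I-\Pi)W^{1/2}, \tag{9}$$

where $\Pi$ is the projection onto $W^{1/2}V$.

Two locally Lipschitz maps that agree on a measurable set have equal derivatives almost everywhere on it. There are finitely many faces, so $\nabla^2Q_\eta(y)$ has the form (9) for almost every $y$.

For $y\in[-3,3]^N$, replace $\Pi$ in (9) by the matrix $\Pi'$ of Lemma 1. The result lies in $\mathcal M_r$, with $r\le(\rho/\eta)^C$. Its distance from (9) is at most $20\eta^{-1}\sqrt{\kappa N}=\eta^5\sqrt N$.

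*3) Mollification.* Let $\widetilde Q$ be the convolution of $Q_\eta$ with a smooth probability density supported in $[-\eta,\eta]^N$. Then $|\widetilde Q-Q|\le\eta N/2+\eta N$. At $y\in[-2,2]^N$, its Hessian is an average of the Hessians just considered. Distance to $\mathcal M_r$ is a convex function, so the bound is preserved. $\blacksquare$

## Appendix III: Proof of Lemma 3

The suboptimality bound follows from $|\widetilde Q-Q|\le2\eta N$ and $-\eta\le\chi_i\le0$. The barrier keeps $u_i$ interior whenever $\bar u_i>0$. By the implicit function theorem, $u(z)$ is continuously differentiable.

Let $J$ be its Jacobian. Let $\Gamma_\omega$ be the block diagonal Jacobian of $d(\cdot,\omega)$, so that $\|\Gamma_\omega\|\le2$. Put

$$H_\omega=\nabla^2\widetilde Q\big(d(z,\omega)-u(z)\big),\qquad H=\mathbb EH_\omega,\qquad G=\mathbb E[H_\omega\Gamma_\omega],\qquad a=1/\eta.$$

Let $S$ be diagonal, with $S_{ii}=1/(a+\chi_i''(u_i))$ if $\bar u_i>0$ and $S_{ii}=0$ otherwise. Differentiating the optimality conditions of (5) gives

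$$J=S\big[(aI-H)J+G\big]. \tag{10}$$

For any $H^\circ$ with $0\preceq H^\circ\preceq aI$,

$$\|S(aI-H^\circ)\|\le\frac1{1+\eta^2},\qquad\big\|(I-S(aI-H^\circ))^{-1}S\big\|\le\frac1\eta. \tag{11}$$

Hence $\|J\|\le\|G\|/\eta\le2\eta^{-2}$. As $J$ has $N$ rows, this proves the first bound in (6).

Let $H'_\omega$ be the point of $\mathcal M_r$ nearest to $H_\omega$. Put $H'=\mathbb EH'_\omega$ and $G'=\mathbb E[H'_\omega\Gamma_\omega]$. Both are $r$-local, $H'$ lies in $\mathcal M_r$, and

$$\|H-H'\|_F\le\eta^5\sqrt N,\qquad\|G-G'\|_F\le2\eta^5\sqrt N.$$

Let $J'$ solve (10) with $H'$ and $G'$ in place of $H$ and $G$. Subtracting the two equations gives

$$J-J'=S\big[(aI-H')(J-J')+(H'-H)J+G-G'\big].$$

By (11),

$$\|J-J'\|_F\le\eta^{-1}(2\eta^3+2\eta^5)\sqrt N\le4\eta^2\sqrt N.$$

Now expand $J'=\sum_{k\ge0}[S(aI-H')]^kSG'$, and take $t=\lceil\eta^{-7}\rceil$. The first $t$ terms are $tr$-local. The remainder has spectral norm at most

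$$2\eta^{-2}(1+\eta^2)^{-t}\le2\eta^3\le\eta^2.$$

So $J$ is within Frobenius distance $5\eta^2\sqrt N$ of a $tr$-local matrix. This proves the second bound in (6), with $R=tr$. $\blacksquare$

## Appendix IV: Proof of Theorem 1

*1) Case (b).* Take $\eta=\epsilon/(10\sigma)$. For each value of $X_0$, apply Lemma 3 with $z_j=x_j$ and $d_j=F_j$. Since $\omega$ is independent of $X$, the resulting rule $u$ has $L(u)\le L^\star+5\eta N$. Define

$$h_i=\mathbb E\big[u_i\mid X_0,X_{\mathcal N_R(i)}\big].$$

This rule is $R$-local and takes values in $\mathcal U$. By (2) and (6), $\mathbb E\|u-h\|^2\le25\sigma^2\eta^4N$. Therefore

$$L(h)\le L(u)+\mathbb E\|u-h\|_1\le L^\star+(5\eta+5\sigma\eta^2)N\le L^\star+\epsilon N.$$

*2) Case (a).* Take $\eta=\epsilon/18$, and condition on $X_0$ throughout. The demands need not be smooth in the features, so we introduce a smooth parameter.

Let $X'_j$ be an independent copy of $X_j$. Let $s_j$ be zero with probability $1-\eta$ and uniform on $[0,1]$ otherwise. All these new variables are independent of one another and of $(X,\omega)$. Define

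$$\widetilde X_j=(X_j,X'_j,s_j),\qquad\widetilde D_j=(1-s_j)F_j(X_0,X_j,\omega)+s_jF_j(X_0,X'_j,\omega).$$

Then $\mathbb E\|\widetilde D-D\|_1\le2\eta N$. For fixed $X$ and $X'$, apply Lemma 3 with $z=s$. This gives a rule $u(\widetilde X)$ with

$$\mathbb E\,c(u,\widetilde D)\le L^\star+7\eta N.$$

Fix all coordinates except $\widetilde X_j$, and write $u_i=\varphi(x,x',s)$. The minimizer in (5) depends on $\widetilde X_j$ only through the function $\omega\mapsto\widetilde D_j$. So there is a function $\varphi_0$ with

$$\varphi(x,x',0)=\varphi_0(x),\qquad\varphi(x,x',1)=\varphi_0(x').$$

Let $I=\int_0^1|\partial_s\varphi(X_j,X'_j,s)|^2ds$. The Cauchy–Schwarz inequality gives

$$|\varphi(\widetilde X_j)-\varphi_0(X_j)|^2\le I,\qquad\operatorname{Var}\varphi_0(X_j)=\tfrac12\mathbb E|\varphi_0(X_j)-\varphi_0(X'_j)|^2\le\tfrac12\mathbb EI.$$

Hence $\operatorname{Var}\varphi(\widetilde X_j)\le3\,\mathbb EI$. The law of $s_j$ dominates $\eta$ times Lebesgue measure on $[0,1]$. Writing $\operatorname{Var}_j$ for the variance over coordinate $j$ alone, we obtain

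$$\mathbb E\operatorname{Var}_j(u_i)\le\frac3\eta\,\mathbb E|\partial_{s_j}u_i|^2. \tag{12}$$

Put $\tilde u_i=\mathbb E[u_i\mid\widetilde X_{\mathcal N_R(i)}]$. By the Efron–Stein inequality [20], (12) and (6),

$$\mathbb E\|u-\tilde u\|^2\le\sum_{\operatorname{dist}(i,j)>R}\mathbb E\operatorname{Var}_j(u_i)\le75\eta^3N.$$

Thus $\mathbb E\|u-\tilde u\|_1\le9\eta N$. Replacing $\widetilde D$ by $D$ costs at most another $2\eta N$, so $\mathbb E\,c(\tilde u,D)\le L^\star+18\eta N$.

Averaging over $(X',s)$ gives the $R$-local rule $h_i=\mathbb E[u_i\mid X_{\mathcal N_R(i)}]$. By convexity of $c$,

$$L(h)\le L^\star+18\eta N=L^\star+\epsilon N. \tag{13}$$

This completes the proof. $\blacksquare$

We record one more property of the rule in case (a). The conditional expectation defining $h_i$ is an $L^2$ contraction that commutes with averaging over coordinate $j$. So (12) and the first bound in (6) give

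$$\sum_{i,j}\mathbb E\operatorname{Var}_j(h_i)\le12\eta^{-5}N. \tag{14}$$

## Appendix V: Proof of Theorem 2

*1) Approximation.* Let $\bar X$ be the rounded features, and let $\bar D_i=F_i(\bar X_0,\bar X_i,\omega)$. Then $|\bar D_i-D_i|\le\eta$.

The optimal cost of the rounded model is at most $L^\star+\eta N$. Indeed, by Jensen's inequality, replacing any rule by its conditional mean given $\bar X$ does not increase its cost under $\bar D$.

The rounded model satisfies A3(a). Apply the construction of Appendix IV to it, with the present $\eta$. This gives an $R$-local rule $h(\bar X)$ that satisfies (14) and, under the true demand, $L(h)\le L^\star+20\eta N$.

For each value of $\bar X_0$, take the orthogonal Hoeffding decomposition

$$h_i=\sum_{T\subset\mathcal N_R(i)}h_{i,T},\qquad h_{i,T}=\sum_{U\subset T}(-1)^{|T\setminus U|}\,\mathbb E[h_i\mid\bar X_0,\bar X_U].$$

It satisfies $|h_{i,T}|\le2^{|T|}$ and $\sum_T|T|\,\mathbb Eh_{i,T}^2=\sum_j\mathbb E\operatorname{Var}_j(h_i)$.

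The terms with $|T|\le m$ form a function $v_{w^\circ}$ in our dictionary, with $\|w^\circ\|^2\le4^mMN$. By (14),

$$\mathbb E\|h-v_{w^\circ}\|^2\le12\eta^{-5}N/m\le\eta^2N.$$

Write $\bar L(w)=\mathbb E\,\bar c(v_w(X),D)$. The loss $\bar c$ equals $c$ on $\mathcal U$ and is 2-Lipschitz in the $\ell_1$ norm. Hence

$$\bar L(w^\circ)+\lambda\|w^\circ\|^2\le L^\star+23\eta N.$$

*2) Generalization.* The loss in (3) is convex and $G$-Lipschitz in $w$, with $G=2\sqrt{MN}$. For such losses, [17, Ch. 13] shows that replacing one record moves $\widehat w$ by at most $2G/(\lambda n)$, and that

$$\mathbb E\bar L(\widehat w)\le\bar L(w^\circ)+\lambda\|w^\circ\|^2+\frac{2G^2}{\lambda n}.$$

One record therefore changes $\bar L(\widehat w)$ by at most $2G^2/(\lambda n)$. By the bounded differences inequality [20], with probability at least $1-\delta$,

$$\bar L(\widehat w)\le L^\star+23\eta N+\frac{4G^2}\lambda\sqrt{\frac{\log(e/\delta)}n}.$$

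The last term is at most $2\eta N$ once $n\ge(8\cdot4^mM^2/\eta^2)^2\log(e/\delta)$. The hypothesis on $n$ ensures this. Finally, $c([v]_{\mathcal U},d)\le\bar c(v,d)$, so

$$L(\widehat h)\le\bar L(\widehat w)\le L^\star+25\eta N=L^\star+\epsilon N.\qquad\blacksquare$$

## Appendix VI: Proof of Lemma 4

Let $\bar f(z)=\mathbb Ef(z,\xi)$. For $t>0$, define

$$\Phi_t=-\log\int_Ze^{-tf(z,\xi)}dz,\qquad\bar\Phi_t=-\log\int_Ze^{-t\bar f(z)}dz,$$

using Lebesgue measure on the affine hull of $Z$.

Bounded differences give $\mathbb Ee^{-t(f-\bar f)}\le e^{t^2N/2}$ for each $z$ [20]. By Jensen's inequality, $\mathbb E\Phi_{2t}\ge\bar\Phi_{2t}-2t^2N$. Since $\Phi_t$ is a concave functional of $f$, also $\mathbb E\Phi_t\le\bar\Phi_t$. Therefore

$$\mathbb E[\Phi_{2t}-\Phi_t]\ge\bar\Phi_{2t}-\bar\Phi_t-2t^2N\ge t\min_z\bar f-2t^2N.$$

For the reverse direction, let $z^\star$ minimize $f(\cdot,\xi)$. Restrict the integral to $(Z+z^\star)/2$ and use convexity:

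$$\int_Ze^{-2tf(z,\xi)}dz\ge2^{-m}e^{-tf(z^\star,\xi)}\int_Ze^{-tf(z,\xi)}dz.$$

Thus $\Phi_{2t}-\Phi_t\le t\min_zf+m\log2$. Combining the two bounds gives

$$\min_z\bar f-\mathbb E\min_zf\le2tN+\frac{m\log2}t.$$

Take $t=\sqrt{m/N}$. $\blacksquare$

## Appendix VII: Proof of Theorem 3

Assume $k\ge1$, and condition on $X_0$. Let $z$ collect the angles at the at most $2k$ endpoints of the deleted lines, with one of them fixed at zero. The values of $z$ attained by feasible angle vectors form a polytope $Z$.

Let $Q_z(y)$ be the minimum in (1) when these angles are held at $z$. Then $Q=\min_{z\in Z}Q_z$. The function $Q_z(y)$ is polyhedral and convex in $(z,y)$, and it is 1-Lipschitz in $y$ in the $\ell_1$ norm. Fixing $z$ fixes the flows on the deleted lines, so $Q_z$ is a sum of one function for each area. Define

$$v(z,x)=\min_{u\in\mathcal U}\ \alpha^\top u+\mathbb E[Q_z(D-u)\mid X=x].$$

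Given $X=x$, the demands are independent and lie in $[-1,1]$. Lemma 4, applied to $Q_z(D-u)$, shows that for every $u\in\mathcal U$,

$$\mathbb E[c(u,D)\mid X=x]\ge\min_zv(z,x)-3\sqrt{2kN}.$$

The function $v$ is continuous and convex in $z$. Changing $x_j$ changes only the law of $D_j$, so it changes $v$ by at most 2. A second application of Lemma 4 gives a point $z^\circ$ with

$$\mathbb E\,v(z^\circ,X)\le\mathbb E\min_zv(z,X)+3\sqrt{2kN}\le L^\star+6\sqrt{2kN}.$$

The minimization defining $v(z^\circ,x)$ separates across areas, and each part involves only that area's features. Let $h(x)$ be a minimizer chosen area by area. Since $Q\le Q_{z^\circ}$,

$$L(h)\le\mathbb E\,v(z^\circ,X)\le L^\star+9\sqrt{kN}.$$

By [19], one can delete $O(E/R)$ edges from a planar graph with $E$ edges so that any two vertices in the same component are within distance $R$ in the original graph. For these areas, $h$ is $R$-local. Since $E\le3N$, the second claim follows. $\blacksquare$

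## Appendix VIII: Proof of Proposition 1

Take a path of $3K$ buses with $K\ge R$. Give every line rating $3K$, and set $\alpha_i=1/2$ and $\beta_i=1$. The first $K$ buses have demands $D_i=X_i\in\{0,1\}$. The last $K$ buses have generators of capacity 1. All other demands, features and capacities are zero.

The ratings do not restrict balancing, so

$$c(u,D)=\tfrac12\mathbf 1^\top D+\tfrac12\big|\mathbf 1^\top D-\mathbf 1^\top u\big|.$$

An unrestricted rule makes the second term zero. Under an $R$-local rule, no generator sees any load, so $\mathbf 1^\top u$ is independent of $D$.

*1)* Let $K=R$, and let the loads be independent fair bits. By symmetry and Khintchine's inequality, every $R$-local rule loses at least

$$\tfrac12\,\mathbb E\big|\mathbf 1^\top D-R/2\big|\ge\sqrt{R/32},$$

which exceeds $1/(17\sqrt R)$ per bus.

To obtain longer paths, join independent copies end to end by lines of rating $f$. Each joining line changes the cost by at most $2f$. The generators of each copy still see nothing about that copy's loads. For small enough $f$, the loss is at least $N/(20\sqrt R)$.

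*2)* Let $K\ge R$ be arbitrary, and let all $K$ loads equal one common fair bit. Every $R$-local rule then loses at least $K/4=N/12$. $\blacksquare$
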